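# Equivalence beyond second order for bang–bang control problems: a normal form at regular extremals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Osmolovskii and Maurer (2007) proved that a bang–bang control problem and the finite-dimensional problem induced by its switching times have the same quadratic form. We prove an exact, nonlinear counterpart for regular multipliers, that is, multipliers satisfying the strict bang–bang property and the strict Legendre condition at the switchings. The data are of class $C^2$. The control set is a product of one or more polytopes, each of which is switched along edges, and any number of them may switch simultaneously. After a homeomorphic change of variables in a full neighbourhood of the reference trajectory, the Lagrangian of the control problem equals that of the induced problem plus a nonnegative linear functional of the remaining variables. Nothing is assumed about the quadratic form. If the active constraints of the induced problem have linearly independent gradients, the entire control problem splits in this way. The two problems then have the same local minimizers near the reference trajectory, also after perturbation of the constraints. Examples show that neither regularity condition can be omitted.

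**Keywords:** bang–bang control, induced optimization problem, normal form, Morse lemma, degenerate second variation, simultaneous switchings.

## 1. Introduction

The optimality of a bang–bang control is usually tested by the sign of a quadratic form on a finite-dimensional cone. One such form, $\Omega$, is due to Osmolovskii; see Milyutin and Osmolovskii (1998). Another is the Hessian of the Lagrangian of the *induced problem*, whose variable $\zeta$ consists of the switching times, the end times and the initial state; see Agrachev, Stefani and Zezza (2002). Osmolovskii and Maurer (2005, 2007) proved that the two forms coincide. In the presence of a regular multiplier, second order sufficient conditions can therefore be verified in the induced problem. Poggiolini and Spadini (2011) obtained such conditions for one double switching, and Agrachev and Motta (2026) gave conjugate point tests for piecewise regular extremals. All these results concern second order terms, and their sufficient conditions require a nondegenerate second variation.

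The purpose of this paper is to compare the two problems themselves. For a regular multiplier with switching function $\hat\sigma$, we construct coordinates $(\zeta,\eta)$ on the set of all nearby trajectories, with arbitrary measurable controls, in which
$$
\text{Lagrangian of the control problem}=\text{induced Lagrangian at }\zeta+\int\hat\sigma(t)\eta(t)\,dt .
$$
There is no remainder term. The variable $\eta$ ranges over a convex set on which the integral is positive except at $\eta=0$. The coordinates can be chosen so that any prescribed set of constraints with independent gradients in the induced problem depends on $\zeta$ alone. The result covers simple switchings in any polytope and switchings of any multiplicity in a box.

Two limitations should be noted. The change of variables is only claimed to be a homeomorphism. Also, unlike the equality of the quadratic forms, the exact identity can fail for multipliers that are not regular.

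The models for the statement are the splitting lemma of Gromoll and Meyer (1969) and the normal forms for finite-dimensional programs in Jongen, Jonker and Twilt (2000). Linear growth away from a distinguished subset, and its use for testing local minimality, appear abstractly in Lewis and Tian (2022). Proposition 4.3 below is an estimate of that kind. Changes of time with variable speed go back to Dubovitskii and Milyutin (1965), and bang arcs are rescaled in Maurer, Büskens, Kim and Kaya (2005). The additional ingredient here is a group of nonlinear dilations that respects the control constraint and along whose orbits the Lagrangian is strictly monotone.

Section 2 fixes the notation and assumptions. The dilations and preliminary coordinates are constructed in Section 3. In Section 4 we estimate the increments of endpoint functions in these coordinates, and in Section 5 we make the constraints independent of $\eta$. The normal form is proved in Section 6. Section 7 gives the splitting of the whole problem, a Morse lemma, a sufficient condition without constraint qualification, and examples.

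## 2. Main problem, induced problem and regular multipliers

The *main problem* is to minimize $J(p)$, where $p=(t_0,x(t_0),t_1,x(t_1))$, subject to
$$
\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\qquad u(t)\in U,\qquad F(p)\le0,\qquad K(p)=0. \tag{1}
$$
Controls are measurable. The data are of class $C^2$ near a fixed admissible trajectory $(\hat x,\hat u)$ with endpoints $\hat p$. We normalize $J(\hat p)=0$.

Substitute $t=t_0+zt'$ with $z=t_1-t_0$, and adjoin $t$ and $z$ to the state. This gives an autonomous problem of the same type on $[0,1]$. Its initial state carries $(t_0,t_1,x(t_0))$, and the variables of the induced problem undergo a smooth invertible change. The multipliers are unaffected. Indeed, the new Hamiltonian $z(\psi f+\psi_0)$ is constant along an extremal, and the transversality conditions for the variable conjugate to $z$ say precisely that this constant is zero. The switching function and its derivative are multiplied by positive constants.

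From now on, therefore, $f=f(x,u)$, $x\in\mathbb R^n$, $t\in[0,1]$ and $p=(x_0,x_1)=(x(0),x(1))$. A trajectory is identified with $w=(x_0,u)$, and the set $\mathcal W$ of such pairs carries the metric
$$
\|w-w'\|=|x_0-x_0'|+\|u-u'\|_1 .
$$
Near $\hat w=(\hat x(0),\hat u)$ the state exists on $[0,1]$ and is a Lipschitz function of $w$ in the uniform norm. For a function $\varphi$ of the endpoints we write $\varphi(w)=\varphi(p(w))$.

The following assumption is in force throughout.

**(S)** *$U=U_1\times\dots\times U_N$, where the $U_i$ are compact convex polytopes of positive dimension. Each block $\hat u_i$ is piecewise constant with values in the vertices of $U_i$, and each of its jumps joins the two ends of an edge.*

The norm of a control vector is the sum of the Euclidean norms of its blocks. We number the jumps of all blocks by $k=1,\dots,s$. Jump $k$ occurs in block $i(k)$ at time $\hat\tau_k\in(0,1)$. Its jump vector, extended by zero to the other blocks, is $e_k$. Times belonging to different blocks may coincide. In particular, every bang–bang control in a box satisfies (S).

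For $\tau$ near $\hat\tau$, let $u^\tau$ be obtained from $\hat u$ by moving jump $k$ to $\tau_k$. Put $\zeta=(x_0,\tau)$, $\hat\zeta=(\hat x(0),\hat\tau)$ and $w^\zeta=(x_0,u^\tau)$. The *induced problem* is
$$
J(w^\zeta)\to\min,\qquad F(w^\zeta)\le0,\qquad K(w^\zeta)=0,\qquad \zeta\in\mathbb R^{n+s}. \tag{2}
$$

For a scalar $C^2$ function $\varphi(p)$, define $\psi_\varphi$ and $\sigma_\varphi$ by
$$
-\dot\psi_\varphi=\psi_\varphi f_x(\hat x,\hat u),\qquad \psi_\varphi(1)=\varphi_{x_1}(\hat p),\qquad \sigma_\varphi=\psi_\varphi B(\hat x).
$$
For $\mu=(\alpha_0,\alpha,\beta)$ put $l(\mu,p)=\alpha_0J+\alpha F+\beta K$, and write $\psi_\mu,\sigma_\mu$ when $\varphi=l(\mu,\cdot)$. A *multiplier* is a vector $\mu\ne0$ such that
$$
\alpha_0\ge0,\quad \alpha\ge0,\quad \alpha F(\hat p)=0,\quad \psi_\mu(0)=-l_{x_0}(\mu,\hat p),\quad \sigma_\mu(t)\hat u(t)=\min_{v\in U}\sigma_\mu(t)v .
$$
The multipliers of norm one form a compact set $M_0$.

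Let $\Phi(t)$ be the product of the segments $[\hat u_i(t-0),\hat u_i(t+0)]$. It is the single vertex $\hat u(t)$ unless $t$ is a switching time. Write $[X,Y]=Y_xX-X_xY$. A multiplier is *regular* if

**(R1)** $\operatorname{Argmin}_{v\in U}\sigma_\mu(t)v=\Phi(t)$ for all $t\in[0,1]$;

**(R2)** $\psi_\mu(\hat\tau_k)\,[f(\cdot,v),Be_k](\hat x(\hat\tau_k))<0$ for all $k$ and all $v\in\Phi(\hat\tau_k)$.

For $N=1$ these are the strict bang–bang property and the inequalities $D^k(H)>0$ of Osmolovskii and Maurer. For a double switching in a box they are the regularity conditions of Poggiolini and Spadini.

A *strong minimum* is a minimum among the admissible trajectories whose states are uniformly close to $\hat x$. By the following standard fact, it may be tested in the metric of $\mathcal W$.

**Proposition 2.1** *If a regular multiplier exists, then $x^j\to\hat x$ uniformly if and only if $\|w^j-\hat w\|\to0$.*

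*Proof.* Only the direct implication needs proof. Integration by parts gives
$$
\int_0^1\sigma_\mu(u^j-\hat u)\,dt=\int_0^1\psi_\mu(\dot x^j-\dot{\hat x})\,dt+o(1)\to0 .
$$
By (R1), $\sigma_\mu(t)(v-\hat u(t))\ge c(t)|v-\hat u(t)|$ on $U$, where $c(t)>0$ except at the switching times. Hence $u^j\to\hat u$ in measure, and so in $L^1$. ■

## 3. Coordinates and dilations in the space of controls

Fix a nonempty compact set $M$ of regular multipliers and an element $\hat\mu\in M$, and put $\hat\sigma=\sigma_{\hat\mu}$. We first choose a small number $\varepsilon_0$ and then a much smaller number $\varepsilon$. The letters $c,C$ denote positive constants independent of $\varepsilon$ and of $\mu\in M$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in all other variables.

### 3.1. Effective switching times

Take $\varepsilon_0$ so small that the *windows* $I_k=[\hat\tau_k-\varepsilon_0,\hat\tau_k+\varepsilon_0]$ lie in $(0,1)$ and any two of them are equal or disjoint. Choose covectors $\ell_k$, acting only on block $i(k)$, with $\ell_ke_k=1$. For $w$ near $\hat w$ define
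$$
\tau_k(u)=\hat\tau_k-\int_{I_k}\ell_k(u-\hat u)\,dt,\qquad \zeta(w)=(x_0,\tau(u)),\qquad y=u-u^{\tau(u)} .
$$
Then $\tau(u)$ is the only $\tau$ near $\hat\tau$ for which
$$
\int_{I_k}\ell_k(u-u^\tau)\,dt=0,\qquad k=1,\dots,s. \tag{3}
$$
We call $y$ the *deviation* of $u$. The linear part of the normal form is given by
$$
\mathcal N=\Big\{\eta:\ \hat u(t)+\eta(t)\in U\text{ a.e.},\ \int_{I_k}\ell_k\eta\,dt=0\ \ \forall k\Big\},\qquad P(\eta)=\int_0^1\hat\sigma\eta\,dt. \tag{4}
$$
The set $\mathcal N$ is convex and contains $0$, and $P\ge0$ on it. We give it the $L^1$ metric. Put
$$
\mathcal V_\varepsilon=\{\zeta:|\zeta-\hat\zeta|<\varepsilon\},\qquad \mathcal N_\varepsilon=\{\eta\in\mathcal N:\|\eta\|_1<\varepsilon\},
$$
$$
\mathcal W_\varepsilon=\{w:\ \zeta(w)\in\mathcal V_\varepsilon,\ \|y\|_1<\varepsilon\}.
$$
The set $\mathcal W_\varepsilon$ is an open neighbourhood of $\hat w$, of diameter at most $C\varepsilon$.

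### 3.2. The defect of a control

On $I_k$, let $\nu_{i(k)}(t)$ be the difference between $u_{i(k)}(t)$ and the nearest point of the edge traversed by jump $k$. Outside the windows of block $i$, put $\nu_i=u_i-\hat u_i$. Then $u(t)-\nu(t)\in\Phi(\hat\tau_k)$ on $I_k$. With $\tau=\tau(u)$ we have
$$
y=\nu+\sum_kb_ke_k,\qquad |b_k|\le1,\qquad (\tau_k-t)b_k(t)\ge0, \tag{5}
$$
where $b_k$ vanishes outside $I_k$. Define the *defect*
$$
\delta(w)=\|\nu\|_1+\sum_k\int_{I_k}|t-\tau_k|\,|b_k(t)|\,dt .
$$
Since $|b_k|\le1$, the $k$-th integral is at least $\|b_k\|_1^2/4$. Together with (3), this gives
$$
c\|y\|_1^2\le\delta(w)\le C\|y\|_1,\qquad \Big|\int_{I_k}b_k\,dt\Big|\le C\|\nu\|_1 . \tag{6}
$$

**Proposition 3.1** *If $\varepsilon_0$ is small enough, then for all $\mu\in M$ and all controls,*
$$
\psi_\mu(t)[f(\cdot,v),Be_k](\hat x(t))\le-c\qquad(t\in I_k,\ v\in\Phi(\hat\tau_k)), \tag{7}
$$
$$
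\sigma_\mu(t)\nu(t)\ge c|\nu(t)|\qquad(t\in[0,1]). \tag{8}
$$

*Proof.* Inequality (7) follows from (R2) and compactness.

If a covector attains its minimum over a polytope exactly on a face, its excess over the minimum is at least a constant times the distance to that face. To see this, write a point as a convex combination of vertices. The constant is uniform over compact sets of such covectors.

By (R1), this applies to block $i(k)$ of $\sigma_\mu(\hat\tau_k)$ and the edge of jump $k$. By continuity, the part of (8) belonging to this block holds on $I_k$ for small $\varepsilon_0$. Outside the windows of a block, the same fact applies to the vertex $\hat u_i(t)$. ■

We fix such an $\varepsilon_0$.

### 3.3. Transport and dilation

For a vertex $v$ of $U_i$, let $g_v$ be the Minkowski gauge of $U_i-v$ on the cone generated by this set. It is Lipschitz, positively homogeneous and comparable to the norm. A vector $z$ of the cone satisfies $v+z\in U_i$ exactly when $g_v(z)\le1$.

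For each block $i$, the ends of its windows and its switching times $\tau_k$ divide $[0,1]$ into *cells*. On each cell, $u_i^\tau$ equals a vertex $v$. For $\tau$ near $\hat\tau$ the lengths of the cells are bounded below.

Let $w\in\mathcal W_\varepsilon$, $\tau=\tau(u)$, $|\tau'-\hat\tau|<\varepsilon$, $\rho>0$ and $\rho\|y\|_1<\varepsilon$. We define a control
$$
u'=T(\tau',\rho)u=u^{\tau'}+y'
$$
cell by cell. Let $\Delta$ be a cell of block $i$ for $\tau$, and let $\Delta'$ be the corresponding cell for $\tau'$. Put
$$
g(t)=g_v(y_i(t))\in[0,1],\qquad m=\int_\Delta g\,dt,\qquad \gamma=\frac{|\Delta'|-\rho m}{|\Delta|-m}.
$$
Both $m$ and $\rho m$ are at most $C\varepsilon$, so $\gamma>0$. Define an increasing bi-Lipschitz map $\theta_i$ of $\Delta$ onto $\Delta'$, and the function $y_i'$, by
$$
\dot\theta_i=\gamma(1-g)+\rho g,\qquad y_i'(\theta_i(t))=\frac{\rho\,y_i(t)}{\dot\theta_i(t)} . \tag{9}
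$$
The gauge of $y_i'(\theta_i(t))$ is $\rho g/\dot\theta_i\le1$. Hence $u'$ takes values in $U$, even when $\rho>1$. The maps on the cells combine into a homeomorphism $\theta_i$ of $[0,1]$ that fixes the ends of the windows of block $i$.

**Proposition 3.2** *The control $T(\tau',\rho)u$ depends continuously on $(\tau',\rho,u)$ in $L^1$. For every bounded measurable covector function $r=(r_1,\dots,r_N)$,*
$$
\int_0^1ry'\,dt=\rho\sum_i\int_0^1r_i(\theta_i(t))\,y_i(t)\,dt. \tag{10}
$$
*Moreover, $\tau(u')=\tau'$, $\|y'\|_1=\rho\|y\|_1$, and*
$$
T(\tau(u),1)u=u,\qquad T(\tau'',\rho')\,T(\tau',\rho)u=T(\tau'',\rho\rho')u. \tag{11}
$$

*Proof.* Formula (10) and the norm identity follow from (9) by substitution. Taking $r=\ell_k$ on $I_k$ and zero elsewhere, and using (3), we get $\tau(u')=\tau'$.

The first identity in (11) is clear. For the second, note that $g'=g_v(y_i')$ satisfies
$$
(g'\circ\theta_i)\,\dot\theta_i=\rho g,\qquad (1-g'\circ\theta_i)\,\dot\theta_i=\gamma(1-g).
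$$
Thus the composition of two time changes has derivative $\gamma\gamma'(1-g)+\rho\rho'g$. Since it maps $\Delta$ onto $\Delta''$, the number $\gamma\gamma'$ is the constant prescribed for $T(\tau'',\rho\rho')$. The formulas for the deviations then agree as well.

Finally, let $(\tau'^j,\rho^j,u^j)\to(\tau',\rho,u)$. The functions $\dot\theta_i^j$ have uniform positive upper and lower bounds and converge to $\dot\theta_i$ in $L^1$. Hence the maps $(\theta_i^j)^{-1}$ converge uniformly, and $z^j=\rho^jy_i^j/\dot\theta_i^j$ converges in $L^1$ to $z=\rho y_i/\dot\theta_i$. Composition with $(\theta^j_i)^{-1}$ is uniformly bounded on $L^1$. Approximating $z$ by continuous functions, we obtain $z^j\circ(\theta_i^j)^{-1}\to z\circ\theta_i^{-1}$ in $L^1$. ■

It follows that
$$
\Psi(\zeta,\eta)=\big(x_0,\ T(\tau,1)(\hat u+\eta)\big)
$$
is a homeomorphism of $\mathcal V_\varepsilon\times\mathcal N_\varepsilon$ onto $\mathcal W_\varepsilon$, with inverse $w\mapsto(\zeta(w),T(\hat\tau,1)u-\hat u)$. We have $\Psi(\zeta,0)=w^\zeta$, and the deviation of $\Psi(\zeta,\eta)$ has norm $\|\eta\|_1$.

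The *dilations* $S_\rho\eta=T(\hat\tau,\rho)(\hat u+\eta)-\hat u$ are defined for $\eta\in\mathcal N_\varepsilon$ and $\rho\|\eta\|_1<\varepsilon$. They satisfy
$$
S_1=\mathrm{id},\qquad S_{\rho'}S_\rho=S_{\rho\rho'},\qquad \|S_\rho\eta\|_1=\rho\|\eta\|_1 . \tag{12}
$$
By (11), if $\Psi(\zeta,\eta)=(x_0,u)$, then $\Psi(\zeta,S_\rho\eta)=(x_0,T(\tau,\rho)u)$.

## 4. Increments of endpoint functions with respect to $\zeta$ and $\eta$

In this section, primed symbols refer to a second trajectory $w'$.

### 4.1. The increment formula

**Proposition 4.1** *Let $\varphi(p)$ be a scalar $C^2$ function and let $w,w'\in\mathcal W_\varepsilon$. Then*
$$
\varphi(w')-\varphi(w)=\xi(x_0'-x_0)+\int_0^1r(u'-u)\,dt, \tag{13}
$$
*where*

*(i) $r$ is Lipschitz and $|r|+|\dot r|\le C$;*

*(ii) $r=\sigma_\varphi+o(1)$ uniformly in $t$, and $\xi=\varphi_{x_0}(\hat p)+\psi_\varphi(0)+o(1)$;*

*(iii) if $\varphi=l(\mu,\cdot)$ with $\mu\in M$, then $\dot re_k\le-c+C(|\nu|+|\nu'|)$ a.e. on $I_k$.*

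*Proof.* For $h\in[0,1]$, let $x^h$ and $p^h$ be the state and endpoints of $w^h=(1-h)w+hw'$. Let $\psi^h$ solve the adjoint equation along $w^h$ with $\psi^h(1)=\varphi_{x_1}(p^h)$. Integrating the usual expression for $\frac d{dh}\varphi(w^h)$ gives (13) with
$$
\xi=\int_0^1\big(\varphi_{x_0}(p^h)+\psi^h(0)\big)\,dh,\qquad r=\int_0^1\psi^hB(x^h)\,dh .
$$
Gronwall's inequality gives $x^h=\hat x+o(1)$ and $\psi^h=\psi_\varphi+o(1)$, which proves (ii). For a constant vector $e$,
$$
\frac d{dt}\,\psi^hB(x^h)e=\psi^h\,[f(\cdot,u^h(t)),Be](x^h).
$$
This proves (i). On $I_k$, the distance from $u^h(t)$ to $\Phi(\hat\tau_k)$ is at most $|\nu(t)|+|\nu'(t)|$, so (iii) follows from (7). ■

By (7), the function $r=\hat\sigma$ also has properties (i)–(iii), with $\mu=\hat\mu$. The estimates below therefore apply to the linear functional $\int\hat\sigma u\,dt$ as well.

### 4.2. Variation of $\zeta$

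For $\bar\zeta=(\bar x_0,\bar\tau)$ put
$$
A_\varphi\bar\zeta=\big(\varphi_{x_0}(\hat p)+\psi_\varphi(0)\big)\bar x_0-\sum_k\sigma_\varphi(\hat\tau_k)e_k\,\bar\tau_k .
$$
For vector functions, $A_\varphi$ is defined componentwise.

**Proposition 4.2** *For $\zeta,\zeta'\in\mathcal V_\varepsilon$ and $\eta\in\mathcal N_\varepsilon$,*
$$
\varphi(\Psi(\zeta',\eta))-\varphi(\Psi(\zeta,\eta))=A_\varphi(\zeta'-\zeta)+o(1)|\zeta'-\zeta| . \tag{14}
$$
*In particular, $A_\varphi$ is the derivative of $\zeta\mapsto\varphi(w^\zeta)$ at $\hat\zeta$. It vanishes for $\varphi=l(\mu,\cdot)$, $\mu\in M$.*

*Proof.* The two controls are related by $u'=T(\tau',1)u$, and (9) gives $|\theta_i(t)-t|\le C|\tau'-\tau|$. By (10) and (i),
$$
\Big|\int_0^1r(y'-y)\,dt\Big|\le C\varepsilon|\tau'-\tau| .
$$
Also,
$$
\int_0^1r(u^{\tau'}-u^\tau)\,dt=-\sum_k\int_{\tau_k}^{\tau_k'}re_k\,dt .
$$
Now (13) and (ii) give (14). The last assertion follows from the transversality condition and from $\sigma_\mu(\hat\tau_k)e_k=0$. ■

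### 4.3. Removal of $\eta$

**Proposition 4.3** *For small $\varepsilon$, $w=\Psi(\zeta,\eta)$ and $\mu\in M$,*
$$
|p(w)-p(w^\zeta)|\le C\delta(w),\qquad l(\mu,w)-l(\mu,w^\zeta)\ge c\,\delta(w). \tag{15}
$$
*Moreover, $P(\eta)\ge c\|\eta\|_1^2$ on $\mathcal N_\varepsilon$.*

*Proof.* By (5),
$$
\int_0^1ry\,dt=\int_0^1r\nu\,dt+\sum_k\int_{I_k}\big(r(t)-r(\tau_k)\big)e_k\,b_k\,dt+\sum_kr(\tau_k)e_k\int_{I_k}b_k\,dt .
$$
If $r$ satisfies (i), then (6) gives
$$
\Big|\int_0^1ry\,dt\Big|\le C\delta(w). \tag{16}
$$
Suppose that $r$ also satisfies (ii) and (iii) for some $\mu\in M$, and that $\|\nu'\|_1\le C\delta(w)$. The first term is at least $c\|\nu\|_1$, by (8). The third is $o(1)\delta(w)$, by (6) and because $r(\tau_k)e_k=o(1)$. In the second, (iii) and the sign of $b_k$ give
$$
\big(r(t)-r(\tau_k)\big)e_k\,b_k(t)\ge\big(c|t-\tau_k|-C\delta(w)\big)|b_k(t)| .
$$
Since $\|b_k\|_1\le C\varepsilon$, we obtain for small $\varepsilon$
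$$
\int_0^1ry\,dt\ge c\,\delta(w). \tag{17}
$$
To get (15), use (13) with $w'=w^\zeta$, for which $\nu'=0$. Take for $\varphi$ first the components of $p$ and then $l(\mu,\cdot)$. The bound for $P$ follows from (17) and (6) with $r=\hat\sigma$ and $\zeta=\hat\zeta$. ■

### 4.4. Dilation of $\eta$

**Proposition 4.4** *Let $\varepsilon$ be small, $1<\rho\le2$ and $\rho\|\eta\|_1<\varepsilon$. Put $w=\Psi(\zeta,\eta)$ and $w'=\Psi(\zeta,S_\rho\eta)$. Then for $\mu\in M$,*
$$
|p(w')-p(w)|\le C(\rho-1)\delta(w),\qquad l(\mu,w')-l(\mu,w)\ge c(\rho-1)\delta(w). \tag{18}
$$
*Moreover, $P(S_\rho\eta)>P(\eta)$ if $\eta\ne0$.*

*Proof.* Write $\delta=\delta(w)$. We first check that
$$
\|\nu'\|_1\le C\|\nu\|_1\le C\delta . \tag{19}
$$
Outside the windows of block $i$ we have $\nu_i=y_i$, and the $L^1$ norm is multiplied by $\rho$. On $I_k$, let $i=i(k)$ and let $\pi$ be block $i$ of $\hat\sigma(\hat\tau_k)$. Then $\pi y_i=\pi\nu_i$ lies between $c|\nu_i|$ and $C|\nu_i|$, and likewise for $y_i'$. By (10), $\int_{I_k}\pi y_i'\,dt=\rho\int_{I_k}\pi y_i\,dt$. This proves (19).

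Since $u'-u=y'-y$, formula (10) yields
$$
\int_0^1r(u'-u)\,dt=(\rho-1)\int_0^1ry\,dt+\rho E, \tag{20}
$$
where
$$
E=\sum_i\int_0^1\big(r_i(\theta_i(t))-r_i(t)\big)y_i(t)\,dt .
$$
Put $d=(\rho-1)\|y\|_1$. Each $\theta_i$ now fixes the ends of its cells, and on a cell $\Delta$
$$
\dot\theta_i-1=(\rho-1)\Big(g-\frac{m(1-g)}{|\Delta|-m}\Big).
$$
Consequently,
$$
|\theta_i(t)-t|\le Cd,\qquad \dot\theta_i\ge1-Cd . \tag{21}
$$
If $r$ satisfies (i), then $|E|\le Cd\|y\|_1\le C(\rho-1)\delta$ by (6). Together with (13), (16) and (20), this proves the first inequality in (18).

Now let $r$ satisfy (i)–(iii). We claim that
$$
E\ge-Cd\,\delta . \tag{22}
$$
Insert (5) into $E$. The terms containing $\nu$ are at most $Cd\|\nu\|_1$ in absolute value. The remaining terms are the integrals over $I_k$ of
$$
\chi_k(t)=\big(r(\theta(t))-r(t)\big)e_k\,b_k(t),\qquad \theta=\theta_{i(k)} .
$$
The points $t$ and $\theta(t)$ lie in $I_k$, on the same side of $\tau_k$.

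If $\theta(t)$ is closer to $\tau_k$ than $t$ is, the second inequality in (21) gives $|\theta(t)-t|\le Cd|t-\tau_k|$. Hence
$$
\chi_k(t)\ge-Cd\,|t-\tau_k|\,|b_k(t)| .
$$
Otherwise, (iii), the sign of $b_k$ and the first inequality in (21) give
$$
\chi_k(t)\ge-C\int_{\{t'\in I_k:\ |t'-t|\le Cd\}}\big(|\nu(t')|+|\nu'(t')|\big)\,dt' .
$$
Integrate these bounds in $t$, using Fubini's theorem and (19) for the second. This proves (22).

By (19), estimate (17) applies. Hence (20) and (22) give
$$
\int_0^1r(u'-u)\,dt\ge(c-C\varepsilon)(\rho-1)\delta .
$$
This is the second inequality in (18). The choice $r=\hat\sigma$, $\zeta=\hat\zeta$ gives the assertion about $P$. ■

## 5. Restoration of the constraints

Let $G(p)$ be a $C^2$ vector function such that $A_G$ is surjective. It is allowed to have no components. Put
$$
\mathcal L(w)=\max_{\mu\in M}l(\mu,w).
$$
For $M=\{\hat\mu\}$, $\mathcal L(w)$ is the Lagrangian of the main problem evaluated on trajectories, and $\mathcal L(w^\zeta)$ is the Lagrangian of the induced problem.

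**Proposition 5.1** *For some $\varepsilon'>0$ there is a homeomorphism $\Xi$ of $\mathcal V_{\varepsilon'}\times\mathcal N_{\varepsilon'}$ onto an open neighbourhood of $\hat w$ such that $\Xi(\zeta,0)=w^\zeta$ and the following hold, where $w=\Xi(\zeta,\eta)$ and $R(\zeta,\eta)=\mathcal L(w)-\mathcal L(w^\zeta)$:*

*(a) $G(w)=G(w^\zeta)$;*

*(b) $c\|\eta\|_1^2\le R(\zeta,\eta)\le C\|\eta\|_1$;*

*(c) $|p(w)-p(w^\zeta)|+\|w-w^\zeta\|^2\le CR(\zeta,\eta)$;*

*(d) for $\eta\ne0$, the function $\rho\mapsto R(\zeta,S_\rho\eta)$ is strictly increasing on $(0,\varepsilon'/\|\eta\|_1)$.*

*Proof.* Let $Q$ be a right inverse of $A_G$, and put
$$
\Gamma_\eta(\zeta)=\zeta+Q\big(G(\Psi(\zeta,\eta))-G(\hat p)-A_G(\zeta-\hat\zeta)\big).
$$
By Proposition 4.2, for small $\varepsilon$ the map $\Gamma_\eta-\mathrm{id}$ has Lipschitz constant at most $1/2$ on $\mathcal V_\varepsilon$. Thus $\Gamma_\eta$ is injective. By the contraction principle, the image of any ball in $\mathcal V_\varepsilon$ contains the ball of half the radius about the image of its centre. Since $\Gamma_\eta(\zeta)$ is jointly continuous, $(\zeta,\eta)\mapsto(\Gamma_\eta(\zeta),\eta)$ is a homeomorphism onto an open subset of $\mathbb R^{n+s}\times\mathcal N$. It fixes $(\hat\zeta,0)$.

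For small $\varepsilon'$ we can therefore define
$$
Y(\zeta,\eta)=\Gamma_\eta^{-1}(\Gamma_0(\zeta)),\qquad \Xi(\zeta,\eta)=\Psi(Y(\zeta,\eta),\eta).
$$
Then $\Xi$ is a homeomorphism onto an open neighbourhood of $\hat w$, and $Y(\zeta,0)=\zeta$. Property (a) follows from the identity
$$
A_G\Gamma_\eta(\zeta)=A_G\hat\zeta+G(\Psi(\zeta,\eta))-G(\hat p).
$$

Let $Y=Y(\zeta,\eta)$ and $Y'=Y(\zeta,\eta')$. Since $\Gamma_{\eta'}(Y')=\Gamma_\eta(Y)$,
$$
|Y'-Y|\le2|\Gamma_{\eta'}(Y)-\Gamma_\eta(Y)|\le C\,|p(\Psi(Y,\eta'))-p(\Psi(Y,\eta))| . \tag{23}
$$

Put $\delta=\delta(w)$ and first take $\eta'=0$. By (23) and (15), $|Y-\zeta|\le C\delta$. By Proposition 4.2, $l(\mu,w^Y)-l(\mu,w^\zeta)=o(1)\delta$. Hence (15) gives, for small $\varepsilon$,
$$
c\delta\le l(\mu,w)-l(\mu,w^\zeta)\le C\delta\qquad(\mu\in M).
$$
Thus $c\delta\le R\le C\delta$, and (b) follows from (6). Property (c) follows from $|Y-\zeta|\le C\delta$, from (15), and from $\|w-w^Y\|^2=\|\eta\|_1^2\le C\delta$.

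Next take $\eta'=S_\rho\eta$ with $1<\rho\le2$. By (23) and (18), $|Y'-Y|\le C(\rho-1)\delta$. Pass from $\Psi(Y,\eta)$ to $\Psi(Y,\eta')$ using (18), and then to $\Psi(Y',\eta')$ using (14). This gives
$$
l(\mu,\Xi(\zeta,\eta'))-l(\mu,\Xi(\zeta,\eta))\ge(c-o(1))(\rho-1)\delta
$$
uniformly in $\mu\in M$. For small $\varepsilon$ and $\eta\ne0$ we conclude that $R(\zeta,S_\rho\eta)>R(\zeta,\eta)$. In view of (12), this proves (d). ■

## 6. Equivalence of the Lagrangians in the main and induced problems

We can now prove the main result.

**Theorem 6.1** *Assume (S). Let $M$ be a nonempty compact set of regular multipliers, let $\hat\mu\in M$, and define $\mathcal N$ and $P$ by (4) with any sufficiently small $\varepsilon_0$. Let $G$ be a $C^2$ endpoint function, possibly without components, such that $\zeta\mapsto G(w^\zeta)$ has a surjective derivative at $\hat\zeta$.*

*Then $P>0$ on $\mathcal N\setminus\{0\}$, and there are an open ball $\mathcal V$ about $\hat\zeta$, a number $\kappa>0$ and a homeomorphism*
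$$
\Theta:\ \mathcal V\times\{\eta\in\mathcal N:P(\eta)<\kappa\}\to\mathcal O
$$
*onto an open neighbourhood $\mathcal O$ of $\hat w$ in $\mathcal W$, such that $\Theta(\zeta,0)=w^\zeta$ and, for $w=\Theta(\zeta,\eta)$,*
$$
\max_{\mu\in M}l(\mu,w)=\max_{\mu\in M}l(\mu,w^\zeta)+\int_0^1\hat\sigma(t)\eta(t)\,dt,\qquad G(w)=G(w^\zeta), \tag{24}
$$
$$
|p(w)-p(w^\zeta)|+\|w-w^\zeta\|^2\le C\,P(\eta). \tag{25}
$$
*The set $\mathcal O$ contains every trajectory whose state is sufficiently close to $\hat x$ in the uniform norm.*

*Proof.* Regard $R$ and $P$ as functions on $\mathcal D=\mathcal V_{\varepsilon'}\times\mathcal N_{\varepsilon'}$. Both are continuous. By Propositions 4.3, 4.4 and 5.1, both lie between $c_1\|\eta\|_1^2$ and $C\|\eta\|_1$ for some $c_1>0$, and both increase strictly along the orbits of $S_\rho$. Put $\kappa=c_1(\varepsilon')^2$.

By (12), the orbits partition $\mathcal N_{\varepsilon'}\setminus\{0\}$, and each is parametrized by the norm, which runs over $(0,\varepsilon')$. Hence each of $R(\zeta,\cdot)$ and $P$ takes every value in $(0,\kappa)$ exactly once on every orbit.

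For $(\zeta,\eta)\in\mathcal D$ with $0<P(\eta)<\kappa$, there is thus a unique $\rho=\rho(\zeta,\eta)$ with
$$
R(\zeta,S_\rho\eta)=P(\eta). \tag{26}
$$
Put $Z(\zeta,\eta)=(\zeta,S_\rho\eta)$ and $Z(\zeta,0)=(\zeta,0)$. This is a bijection between the open subsets $\{P<\kappa\}$ and $\{R<\kappa\}$ of $\mathcal D$.

To prove continuity at a point with $\eta\ne0$, take $\rho_-<\rho(\zeta,\eta)<\rho_+$ close to $\rho(\zeta,\eta)$. The strict inequalities
$$
R(\zeta,S_{\rho_-}\eta)<P(\eta)<R(\zeta,S_{\rho_+}\eta)
$$
persist at nearby points. So $\rho$, and with it $Z$, is continuous there. Continuity at points with $\eta=0$ follows from
$$
c_1\|S_\rho\eta\|_1^2\le P(\eta)\le C\|\eta\|_1 .
$$
Exchanging the roles of $P$ and $R$ shows that $Z^{-1}$ is continuous.

If $\eta\in\mathcal N$ and $\|\eta\|_1\ge\varepsilon'$, then for $0<h<\varepsilon'/\|\eta\|_1$ we have
$$
P(\eta)\ge P(h\eta)\ge c_1h^2\|\eta\|_1^2,
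$$
and hence $P(\eta)\ge\kappa$. Therefore $P>0$ on $\mathcal N\setminus\{0\}$, and the domain of $Z$ is the set in the statement, with $\mathcal V=\mathcal V_{\varepsilon'}$.

Put $\Theta=\Xi\circ Z$. Then (24) and (25) follow from (26) and Proposition 5.1. The last assertion is Proposition 2.1. ■

## 7. Equivalence of the main and induced problems

### 7.1. Splitting of the problem

Let $F^a$ consist of the components of $F$ that vanish at $\hat p$. The other components are negative near $\hat w$ and may be disregarded.

**Theorem 7.1** *Assume (S). Suppose that a regular multiplier $\hat\mu$ exists and that the active constraints $F^a,K$ of the induced problem have linearly independent gradients at $\hat\zeta$. Then $\hat\mu$ can be normalized by $\alpha_0=1$, and there is a homeomorphism $\Theta$ as in Theorem 6.1 such that, for $w=\Theta(\zeta,\eta)$,*
$$
J(w)=J(w^\zeta)+P(\eta),\qquad F^a(w)=F^a(w^\zeta),\qquad K(w)=K(w^\zeta). \tag{27}
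$$
*Consequently:*

*(a) $\hat w$ is a strong (strict strong) minimum if and only if $\hat\zeta$ is a local (strict local) minimum of the induced problem.*

*(b) For every $q\ge2$, an estimate $J(w)\ge c\|w-\hat w\|^q$ holds for admissible $w$ near $\hat w$ if and only if an estimate $J(w^\zeta)\ge c'|\zeta-\hat\zeta|^q$ holds for admissible $\zeta$ near $\hat\zeta$.*

*(c) Replace the constraints by $F^a\le z_1$, $K=z_2$ with arbitrary right-hand sides. The local minimizers in $\mathcal O$, with respect to the metric of $\mathcal W$, are exactly the trajectories $w^\zeta$ for which $\zeta\in\mathcal V$ is a local minimizer of the corresponding induced problem. Each sublevel set of $J$ in the admissible part of $\mathcal O$ deformation retracts onto the corresponding set of the induced problem.*

*Proof.* The derivative of $l(\hat\mu,w^\zeta)$ vanishes at $\hat\zeta$, so linear independence forces $\alpha_0>0$. Apply Theorem 6.1 with $M=\{\hat\mu\}$ and $G=(F^a,K)$. Subtracting the constraint terms from (24) gives (27).

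Assertion (a) follows from (27), the positivity of $P$ and Proposition 2.1.

The direct implication in (b) follows from $\|w^\zeta-\hat w\|\ge c|\zeta-\hat\zeta|$. For the converse, (25) gives
$$
\|w-\hat w\|^q\le C\big(|\zeta-\hat\zeta|^q+P(\eta)^{q/2}\big)\le C\big(J(w^\zeta)+P(\eta)\big)=CJ(w).
$$

For (c), use the homotopy $(\zeta,\eta)\mapsto(\zeta,h\eta)$ with $h$ decreasing from $1$ to $0$. It preserves the constraints, fixes the points with $\eta=0$, and strictly decreases $J$ at all other points. This gives the retraction and excludes local minimizers with $\eta\ne0$. Since $P\ge0$, a point $(\zeta,0)$ is a local minimizer exactly when $\zeta$ is one. ■

For $N=1$ the induced problem is of class $C^2$. Theorem 8.2 and Section 5 of Osmolovskii and Maurer (2007) identify its critical cone with the critical cone $\mathcal K$ of the main problem, and the Hessian of $l(\mu,w^\zeta)$ at $\hat\zeta$ with the form $\Omega$. We write this form as $\Omega(\mu,\bar\zeta)$. When it is nondegenerate, of any index, it describes the cost exactly.

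**Corollary 7.1** *In Theorem 7.1, let $N=1$, let no inequality constraint be active, and let $\Omega(\hat\mu,\cdot)$ be nondegenerate on $\mathcal K=\ker A_K$. Then a neighbourhood of $\hat w$ in the set of admissible trajectories is homeomorphic to a neighbourhood of the origin in $\mathcal K\times\mathcal N$, in such a way that*
$$
J=\tfrac12\,\Omega(\hat\mu,\bar\zeta)+\int_0^1\hat\sigma(t)\eta(t)\,dt .
$$

*Proof.* On the $C^2$ manifold $\{K(w^\zeta)=0\}$, the function $J(w^\zeta)$ has a critical point at $\hat\zeta$ with Hessian $\Omega(\hat\mu,\cdot)|_{\mathcal K}$. By the Morse lemma for $C^2$ functions, a local homeomorphism carries a function with a nondegenerate critical point into its critical value plus half its Hessian form; see Mawhin and Willem (1989), Chapter 8. Combine this with (27). ■

### 7.2. Problems without constraint qualification

Let $V(w)=\max\{0,\ J(w),\ \max_jF_j(w),\ |K(w)|\}$.

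**Theorem 7.2** *Assume (S), and let $M$ be a nonempty compact set of regular multipliers. Suppose that for every $\vartheta>0$ the function*
$$
\zeta\mapsto\max_{\mu\in M}l(\mu,w^\zeta)+\vartheta V(w^\zeta) \tag{28}
$$
*has a strict local minimum at $\hat\zeta$. Then $\hat w$ is a strict strong minimum.*

*Proof.* Apply Theorem 6.1 without $G$. Let $w=\Theta(\zeta,\eta)$ be admissible and close to $\hat w$, with $J(w)\le0$. Then $\mathcal L(w)\le0$ and $V(w)=0$. By (24) and (25),
$$
\mathcal L(w^\zeta)\le-P(\eta),\qquad V(w^\zeta)\le CP(\eta).
$$
For $\vartheta=1/(2C)$, the value of (28) at $\zeta$ is therefore at most $-P(\eta)/2$. Its value at $\hat\zeta$ is zero. Hence $\zeta=\hat\zeta$ and $\eta=0$, that is, $w=\hat w$. ■

This contains the second order sufficient condition of Osmolovskii and Maurer, for an arbitrary set of multipliers. Indeed, let $N=1$, let $\hat\mu$ be regular, and suppose that $\max_{\mu\in M_0}\Omega(\mu,\cdot)>0$ on $\mathcal K\setminus\{0\}$. For small $h>0$ the compact set $M=(1-h)M_0+h\hat\mu$ consists of regular multipliers, and $\max_{\mu\in M}\Omega(\mu,\cdot)$ is still positive on $\mathcal K\setminus\{0\}$.

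Suppose that (28) is nonpositive along a sequence $\zeta^j\to\hat\zeta$, $\zeta^j\neq\hat\zeta$. Then $V(w^{\zeta^j})=O(|\zeta^j-\hat\zeta|^2)$, so every limit $\bar\zeta$ of the normalized differences is critical. The inequality $\mathcal L(w^{\zeta^j})\le0$ then gives $\max_{\mu\in M}\Omega(\mu,\bar\zeta)\le0$, a contradiction.

### 7.3. Examples

In the examples the time interval is $[-1,1]$. Integrals are represented by additional state variables with fixed initial values, so the constraint gradients are independent. The letter $z$ denotes a constant state with free initial value and reference value $0$.

*A vanishing quadratic form.* Let $|u|\le1$, $\hat u=\operatorname{sign}t$, $X=-\frac12\int u\,dt$, and
$$
J=1-\int tu\,dt-X^2+bX^q,\qquad b\ne0,\quad q\ge3\text{ an integer}.
$$
The switching function is $-t$, and the multiplier is regular. The induced cost is $b\tau^q$, so $\Omega$ vanishes on the critical cone. By Theorem 7.1, $\hat u$ gives a strong minimum exactly when $q$ is even and $b>0$, and the order of growth is then $q$.

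*Failure of (R1) alone.* Let $0\le u\le1$, $\hat u=0$, and
$$
J=z^4+\int(t^2-z)u\,dt .
$$
The switching function is $t^2$, and the induced cost $z^4$ has a strict minimum. However, $z=h^2$ and the control equal to $1$ exactly on $[-h,h]$ give $J=h^8-\frac43h^3<0$ for small $h>0$.

*Failure of (R2) alone.* Let $|u|\le1$, $\hat u=\operatorname{sign}t$, and
$$
J=z^4+\Big(\int u\,dt\Big)^2+\int(zt-t^3)u\,dt-z+\tfrac12 .
$$
The switching function is $-t^3$. The induced cost $z^4+4\tau^2-z\tau^2+\tau^4/2$ has a strict local minimum at the origin. However, taking $z=h^2$ and reversing the sign of $\hat u$ on $[-h,h]$ gives $J=h^8-h^4<0$ for small $h>0$.

In the last two examples $P\ge0$, so (27) would make $\hat w$ a local minimizer. Hence neither regularity condition can be dropped from Theorems 6.1 and 7.1.

## References

Agrachev, A.A. and Motta, M. (2026) Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434.

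Agrachev, A.A., Stefani, G. and Zezza, P.L. (2002) Strong optimality for a bang–bang trajectory. *SIAM J. Control and Optimization* **41**, 991–1014.

Dubovitskii, A.Ya. and Milyutin, A.A. (1965) Extremum problems in the presence of restrictions. *USSR Computational Mathematics and Mathematical Physics* **5** (3), 1–80.

Gromoll, D. and Meyer, W. (1969) On differentiable functions with isolated critical points. *Topology* **8**, 361–369.

Jongen, H.Th., Jonker, P. and Twilt, F. (2000) *Nonlinear Optimization in Finite Dimensions.* Kluwer, Dordrecht.

Lewis, A.S. and Tian, T. (2022) Identifiability, the KL property in metric spaces, and subgradient curves. arXiv:2205.02868.

Maurer, H., Büskens, C., Kim, J.-H.R. and Kaya, C.Y. (2005) Optimization methods for the verification of second-order sufficient conditions for bang–bang controls. *Optimal Control Applications and Methods* **26**, 129–156.

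Mawhin, J. and Willem, M. (1989) *Critical Point Theory and Hamiltonian Systems.* Springer, New York.

Milyutin, A.A. and Osmolovskii, N.P. (1998) *Calculus of Variations and Optimal Control.* Translations of Mathematical Monographs **180**, American Mathematical Society, Providence.

Osmolovskii, N.P. and Maurer, H. (2005) Equivalence of second order optimality conditions for bang–bang control problems. Part 1: Main results. *Control and Cybernetics* **34**, 927–950.

Osmolovskii, N.P. and Maurer, H. (2007) Equivalence of second order optimality conditions for bang–bang control problems. Part 2: Proofs, variational derivatives and representations. *Control and Cybernetics* **36** (1), 5–45.

Poggiolini, L. and Spadini, M. (2011) Strong local optimality for a bang–bang trajectory in a Mayer problem. *SIAM J. Control and Optimization* **49**, 140–161. See also arXiv:1010.1149.
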